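\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PN}{\ensuremath{\mathrm{PN}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Pall}{\mathcal P}
\newcommand{\Pc}{\mathcal P_{\mathrm c}}
\DeclareMathOperator{\an}{an}
\setlist{nosep,leftmargin=*}

\title{\textbf{Choosing the Adjustment Set for Causal Attribution\\ under Case--Control Sampling}}
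\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of necessity can be estimated from case--control data by adjusting for any set of covariates that removes confounding. For a given set, \citet{sui2026} derived an exact functional, a rare-outcome approximation and their efficiency bounds. We ask which set should be used, given a causal graph of pre-exposure covariates, some of which may be unmeasured. Under random sampling, the usual advice is to adjust for the parents of the outcome. When these are measured and the risk ratio is constant, we show that they give the smallest variance in every graph exactly when the sampling fractions of cases and controls differ by a factor of at most two. They also give the largest approximation error. For low risks and oversampled cases, we find the worst-case variance ratio of any two valid sets. It takes one of four explicit values, selected by two path conditions. The formula is exact under a constant risk ratio if, for example, risks are at most $1/5$ and cases are oversampled at least sixfold. For arbitrary monotone effects and risks at most $\varepsilon\le1/3$, a similar formula holds within a factor $(1-\varepsilon)^{-3}$. In the exact setting, a uniformly optimal set exists if and only if the minimal valid set is unique. Otherwise, one of two extreme minimal sets is minimax, and under strong oversampling it is the one nearest the exposure.
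\end{abstract}

\section{Introduction}

The probability of necessity (\PN) is the chance that an exposed person with a disease would have been spared it without the exposure \citep{tian2000}. For uncommon diseases, the evidence usually comes from case--control studies. \citet{sui2026} gave efficient nonparametric estimators of two functionals for this design. The Exact functional $\theta_E$ uses the population prevalence and equals \PN{} under monotonicity. The Approx functional $\theta_A$ does without the prevalence and is intended for rare outcomes. Both adjust for a covariate vector $Z$ that is taken as given. In practice, many choices of $Z$ remove confounding, and one must often be selected before any covariate is measured. All of them give the same $\theta_E$, but they give different values of $\theta_A$ and different variances.

Under random sampling, this choice is well understood. For average effects, adding predictors of the outcome helps and adding predictors of the exposure hurts. The best set consists of the pre-exposure parents of the outcome and of its mediators \citep{henckel2022,rotnitzky2020}. With unmeasured variables, an optimal set may fail to exist \citep{runge2021}, but the minimal set nearest the outcome is best among minimal sets \citep{smucler2022}. For effects on the treated, \citet{okubo2026} shows that no graphical rule works in general, and that the usual rule holds without effect modification. Under outcome-dependent sampling, \citet{didelez2010} give graphical conditions for identification, while \citet{vanderlaan2008} and \citet{jun2024} study inference with a given covariate set. For logistic regression, it has long been known that needless adjustment can cost precision \citep{day1980,robinson1991}. In particular, adjusting for a risk factor that is independent of the exposure can reduce power when the disease is rare \citep{pirinen2012}. \citet{zhang2018} and \citet{zhang2026} analyze this loss and propose a constrained likelihood to avoid it.

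The graphical efficiency theory assumes random sampling, and the case--control efficiency results concern odds ratios and nonconfounding covariates. Two questions therefore remain. How much oversampling of cases can the graphical rule tolerate? When it fails, what replaces it, particularly when the candidates are different sets of confounders?

We answer both questions for the estimators of \citet{sui2026}. Let $\tau$ be the ratio of the case sampling fraction to the control sampling fraction. Under a constant risk ratio $R$, the usual rule holds in every graph exactly when $1/2\le\tau\le2$. Our main result gives the worst-case variance ratio of any two valid sets when risks are at most $\varepsilon$, exposure odds are at most $\bar\rho$, and an explicit low-risk condition holds. It yields a necessary and sufficient graphical criterion for one set to be uniformly no worse than another. If the graph has several minimal valid sets, the smallest worst-case variance inflation that any fixed choice can guarantee is
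\[
\min\bigl[\,1+R\bar\rho,\ (1-\varepsilon)\{1+(\tau-1)\varepsilon\}\,\bigr].
\]
The first value belongs to the minimal set nearest the exposure, and the second to the one nearest the outcome. For rare outcomes we also remove the constant risk ratio assumption, with different constants and a relative error of order $\varepsilon$. To our knowledge, no graphical efficiency theory for adjustment under case--control sampling was previously available.

Section~2 introduces the model and shows how $\theta_A$ depends on the adjustment set. Section~3 contains the efficiency results. Section~4 gives a numerical illustration, and Section~5 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

\section{Causal attribution with several valid adjustment sets}

\subsection{Notation and basic setup}

Let $X$ be a binary exposure, let $Y_0,Y_1$ be binary potential outcomes, and let $Y=Y_X$. We write $\Pp$ and $\E$ for probability and expectation in the population, and $\Q$ for the law of a sampled individual. Put $p_0=\Pp(Y=1)$ and $h_0=\Q(Y=1)$, both in $(0,1)$. Let $\eta=\Pp(X=1\mid Y=1)$ and $\PN=\Pp(Y_0=0\mid X=1,Y=1)$.

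Let $\G$ be a directed acyclic graph on $X$, $Y$ and finitely many pre-exposure covariates, in which neither $X$ nor $Y$ has a child. It is the causal graph with the arrow $X\to Y$ removed and any mediators absorbed into the outcome. Each covariate is designated as measured or unmeasured, and its state space is unrestricted. A set of measured covariates is \emph{valid} if it d-separates $X$ from $Y$ in $\G$. It is \emph{minimal} if, in addition, no proper subset is valid.

\begin{assumption}[Causal graph]\label{a:graph}
The population law is Markov with respect to $\G$, with $(Y_0,Y_1)$ placed at the vertex $Y$. At least one valid set exists.
\end{assumption}

\begin{assumption}[Monotonicity]
$\Pp(Y_0\le Y_1)=1$.
\end{assumption}

\begin{assumption}[Case--control sampling]
Given $Y$, the exposure and covariates have the same law under $\Q$ as under $\Pp$. The design fixes the ratio of sampling fractions
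\[
\tau=\frac{h_0(1-p_0)}{p_0(1-h_0)}.
\]
\end{assumption}

For a valid set $Z$, define
\[
e_Z=\Pp(X=1\mid Z),\qquad \rho_Z=\frac{e_Z}{1-e_Z},\qquad q_Z=\E(Y_0\mid Z),\qquad s_Z=\E(Y_1\mid Z).
\]
By validity, $q_Z$ and $s_Z$ are the risks given $Z$ among the unexposed and the exposed. Fix constants $\bar e\in(0,1)$ and $\varepsilon\in(0,1]$, and put $\bar\rho=\bar e/(1-\bar e)$.

\begin{assumption}[Positivity and risk bound]\label{a:bounds}
For every valid $Z$, almost surely $0<e_Z\le\bar e$ and $0<q_Z\le s_Z\le\varepsilon$.
\end{assumption}

For fixed $R\ge1$, let $\Pall$ be the class of laws that satisfy Assumptions~\ref{a:graph}--\ref{a:bounds} and have $\PN=1-1/R$. Thus $R$ is the causal risk ratio among the exposed, and effects may vary freely with the covariates. Let $\Pc\subseteq\Pall$ be the subclass with a \emph{constant risk ratio}, meaning that $s_Z=Rq_Z$ for every valid $Z$.

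With $\pi_y=\Q(X=0\mid Y=y,Z)$, the functionals of \citet{sui2026} are
\[
\theta_E=\frac{p_0-\E q_Z}{p_0\eta}=\PN,
\qquad
\theta_A(Z)=\frac1\eta\left\{1-\E\left(\frac{\pi_1}{\pi_0}\,\middle|\,Y=1\right)\right\}.
\]

\subsection{Two path conditions and two extreme sets}

Write $\an(\cdot)$ for ancestors in $\G$, counting each vertex as its own ancestor. Let $\Hh(Z)$ be the moral graph on $\an(\{X,Y\}\cup Z)$. It joins two vertices if one is a parent of the other or they have a common child in that set. A measured set $Z$ is valid exactly when it meets every path from $X$ to $Y$ in $\Hh(Z)$ \citep[Proposition~3.25]{lauritzen1996}.

For valid sets $Z'$ and $Z$, define
\[
I_X(Z',Z)=
\begin{cases}
1&\text{if some path in $\Hh(Z')$ from $X$ to a member of $Z'$ contains no vertex of $Z$,}\\
0&\text{otherwise.}
\end{cases}
\]
Define $I_Y(Z',Z)$ in the same way, using paths from $Y$. Informally, $I_X=1$ means that $Z'$ can carry information about the exposure that $Z$ lacks, and $I_Y=1$ means the same for the outcome.

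Next, work in $\Hh=\Hh(\varnothing)$. Let $B_X$ consist of the measured covariates joined to $X$ by a path whose interior vertices are all unmeasured covariates. Let $Z_X$ consist of the members of $B_X$ joined to $Y$ by a path containing no other member of $B_X$. Define $Z_Y$ by exchanging $X$ and $Y$. These are the minimal valid sets nearest the exposure and nearest the outcome; the construction goes back to \citet{tian1998}. Finally, let $Z_O$ be the set of parents of $Y$ in $\G$, which is valid whenever it is measured. All these objects can be found by graph search.

\subsection{The rare-outcome approximation depends on the adjustment set}

\begin{theorem}[Ordering of approximation errors]\label{t:gap}
Let $R>1$, and let $Z'$ and $Z$ be valid.
\begin{enumerate}[label=(\alph*)]
\item If $I_Y(Z',Z)=0$, then $\PN\le\theta_A(Z')\le\theta_A(Z)$ at every law in $\Pc$. In particular, throughout $\Pc$ the approximation error is smallest for $Z_X$, and largest for $Z_O$ if $Z_O$ is measured.
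\item If $I_Y(Z',Z)=1$, there is a sequence in $\Pc$ with $p_0\to0$ along which
\[
\theta_A(Z)-\PN=O(p_0),\qquad \theta_A(Z')-\PN\longrightarrow\frac{\varepsilon}{R-\varepsilon}\,\PN .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{sui2026} prove the rate $O(p_0)$ under uniform regularity conditions. Part~(b) shows that, in the same sequence of populations, this rate can hold for one valid set and fail for another.
\end{remark}

\section{Efficient adjustment in the retrospective model}

\subsection{Efficiency bounds and the factor-two threshold}

Let $w(1)=p_0/h_0$, $w(0)=(1-p_0)/(1-h_0)$ and $m=\Q(Y=1\mid Z)$. For data $(Y,X,Z)$, the efficient influence functions in Theorem~3 of \citet{sui2026} can be written as
\begin{align}
D_E&=-\frac{w(Y)}{p_0\eta}\{\Psi-\E(\Psi\mid Y)\},\qquad
\Psi=(1-X)\rho_Z(Y-q_Z)+X(q_Z-Y/R),\label{e:DE}\\
D_A&=\frac1{h_0\eta}\left[Y\left\{1-\theta_A(Z)X-\frac{1-X}{\pi_0}\right\}
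+(1-Y)\frac{m}{1-m}\frac{\pi_1}{\pi_0^2}(1-X-\pi_0)\right].\label{e:DA}
\end{align}
In their notation, $\Psi=H_E-Y+\theta_EXY$. We compare the bounds $\sigma_j^2(Z)=\E_{\Q}(D_j^2)$, $j\in\{E,A\}$. These are the asymptotic variances of their cross-fitted estimators under the conditions of their Theorem~4.

Put $W_j(Z)=h_0p_0\eta^2\sigma_j^2(Z)$; the multiplier does not depend on $Z$. Define
\[
k(u)=(1-u)\{1+(\tau-1)u\},\qquad g(u)=uk(u),\qquad \kappa_Z=\E\{e_Zq_Z(s_Z-q_Z)\}.
\]
Section~\ref{s:var} shows that, on $\Pc$,
\begin{equation}\label{e:Wc}
W_E(Z)=\E\{e_Z\rho_Zg(q_Z)\}+R^{-2}\E\{e_Zg(s_Z)\}-\left(\frac1{p_0}+\frac{\tau}{1-p_0}\right)\kappa_Z^2 .
\end{equation}
When $\tau=1$, the function $g(u)=u(1-u)$ is concave, which is why predicting the outcome helps. In general,
\begin{equation}\label{e:g2}
g''(u)=2\{(\tau-2)(1-u)+(1-2\tau)u\}.
\end{equation}

\begin{theorem}[Factor-two threshold]\label{t:two}
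Let $\varepsilon=1$, and suppose that $Z_O$ is measured.
\begin{enumerate}[label=(\alph*)]
\item If $1/2\le\tau\le2$, or if every valid set contains $Z_O$, then $Z_O$ minimizes $\sigma_E^2$ over valid sets at every law in $\Pc$.
\item Otherwise, no valid set minimizes $\sigma_E^2$ at every law in $\Pc$.
\end{enumerate}
\end{theorem}

With equal numbers of cases and controls, $1/2\le\tau\le2$ means $1/3\le p_0\le2/3$. Studies of uncommon diseases lie well outside this range.

\subsection{Worst-case relative efficiency}

We now turn to low risks and oversampled cases.

\begin{condition}[Low-risk condition]\label{c:low}
The constants satisfy $\tau>2$, $\varepsilon<1$ and
\[
\tau-2-3(\tau-1)\varepsilon\ \ge\ 2\left(1-\frac1R\right)\varepsilon\left(1+\frac{\tau\varepsilon}{1-\varepsilon}\right).
\]
\end{condition}

Condition~\ref{c:low} holds for every $R$ when $\tau\ge6$ and $\varepsilon\le1/5$. For $R=1$, it says exactly that $g$ is convex on $[0,\varepsilon]$.

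\begin{theorem}[Exact comparison under a constant risk ratio]\label{t:exact}
Suppose Condition~\ref{c:low} holds. For any valid sets $Z'$ and $Z$, with $I_X=I_X(Z',Z)$ and $I_Y=I_Y(Z',Z)$,
\[
\sup_{\Pp\in\Pc}\frac{\sigma_E^2(Z')}{\sigma_E^2(Z)}=
\begin{cases}
1&\text{if }(I_X,I_Y)=(0,0),\\
1+R\bar\rho&\text{if }(I_X,I_Y)=(1,0),\\
k(\varepsilon)&\text{if }(I_X,I_Y)=(0,1),\\
k(\varepsilon)+R\bar\rho\,k(\varepsilon/R)&\text{if }(I_X,I_Y)=(1,1).
\end{cases}
\]
In particular, $\sigma_E^2(Z')\le\sigma_E^2(Z)$ throughout $\Pc$ if and only if $I_X=I_Y=0$.
\end{theorem}

\begin{remark}
Under random sampling, $Z'$ is no worse than $Z$ if $Z'$ adds nothing to $Z$ about the exposure and $Z$ adds nothing to $Z'$ about the outcome \citep{henckel2022,rotnitzky2020}. Theorem~\ref{t:exact} keeps the first requirement and reverses the second. Controls are needed to estimate the exposure odds in the strata where cases occur. Stratifying on a risk factor concentrates the cases in strata that contain few controls.
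\end{remark}

The next result allows arbitrary monotone effects and covers both estimators.

\begin{theorem}[Comparison under heterogeneous effects]\label{t:het}
Let $\tau\ge1$ and $\varepsilon\le1/3$. For valid sets $Z'$ and $Z$, with $I_X,I_Y$ as above, put
\[
\Lambda=1+R\{(1+\bar\rho I_X)(1+\tau\varepsilon I_Y)-1\}.
\]
Then, for $j\in\{E,A\}$,
\[
(1-\varepsilon)^3\Lambda\ \le\ \sup_{\Pp\in\Pall}\frac{\sigma_j^2(Z')}{\sigma_j^2(Z)}\ \le\ (1-\varepsilon)^{-3}\Lambda .
\]
\end{theorem}

The relative error is $O(\varepsilon)$, uniformly in the graph, $\tau$, $R$ and $\bar e$. The product $\tau\varepsilon$ need not be small: with equal numbers of cases and controls, it is about $\varepsilon/p_0$.

The suprema above let the prevalence vary. When the graph has confounding, knowing a sufficiently low prevalence does not change the conclusions.

\begin{corollary}[Known prevalence]\label{c:fixed}
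Suppose the empty set is not valid. Theorems~\ref{t:exact} and~\ref{t:het} remain true when the suprema are restricted to laws with any given $p_0\in(0,\varepsilon/R)$, and hence with a given $h_0$.
\end{corollary}

\subsection{Optimal and minimax adjustment sets}

Define the \emph{regret} of a valid set $Z'$ over a class of laws as
\[
\sup_{\Pp}\ \frac{\sigma_j^2(Z')}{\min_{Z\text{ valid}}\sigma_j^2(Z)}.
\]
It is the largest factor by which using $Z'$, in place of the best valid set, inflates the required sample size. A set is \emph{uniformly optimal} if its regret is one.

\begin{theorem}[Choice of the adjustment set]\label{t:choice}
Suppose Condition~\ref{c:low} holds, and compare valid sets by $\sigma_E^2$ over $\Pc$.
\begin{enumerate}[label=(\alph*)]
\item A valid set is never worse than a valid superset. For each minimal set $Z$, there is a law at which $Z$ is strictly better than every valid set that does not contain it.
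\item A uniformly optimal set exists if and only if there is exactly one minimal valid set, or equivalently $Z_X=Z_Y$. That set is then uniformly optimal.
\item If $Z_X\ne Z_Y$, then $Z_X$ has regret $1+R\bar\rho$ and $Z_Y$ has regret $k(\varepsilon)$. No valid set has regret below the smaller of these values.
\item If $Z_O$ is measured and some valid set does not contain it, then $Z_O$ has regret $k(\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Choice under heterogeneous effects]\label{c:choice}
Let $\tau\ge1$ and $\varepsilon\le1/3$, and consider regret over $\Pall$ for either estimator. If $Z_X=Z_Y$, this set has regret at most $(1-\varepsilon)^{-3}$. Otherwise, put $\Lambda_*=1+R\min(\bar\rho,\tau\varepsilon)$. Every valid set has regret at least $(1-\varepsilon)^3\Lambda_*$. Regret at most $(1-\varepsilon)^{-3}\Lambda_*$ is achieved by $Z_X$ if $\bar\rho\le\tau\varepsilon$, and by $Z_Y$ otherwise.
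\end{corollary}

\begin{remark}
The rule in Corollary~\ref{c:choice} does not involve the unknown \PN{}. It compares the largest exposure odds, $\bar\rho$, with $\tau\varepsilon$, which is approximately the largest odds of being a case in the sample. The bound on the regret of $Z_X$ does not depend on $\tau$. When $Z_Y\ne Z_X$, the regret of $Z_Y$ grows linearly in $\tau$.
\end{remark}

\section{Numerical illustration}

Consider the graph $X\leftarrow L_1\to L_2\to Y$, so that $Z_X=\{L_1\}$ and $Z_Y=Z_O=\{L_2\}$. Let $L_1$ be a fair binary variable. Given $L_1=0$ and $L_1=1$, let the exposure probabilities be $0.05$ and $0.20$, and let the binary variable $L_2$ equal one with probabilities $0.05$ and $0.15$. Take $R=1$, with risks $0.5p_0$ and $5.5p_0$ for $L_2=0$ and $L_2=1$. Equation~\eqref{e:Wc} then reduces to $W_E(Z)=\E\{\rho_Zg(q_Z)\}$.

Table~\ref{tab} evaluates this formula at the prevalences used in the simulations of \citet{sui2026}. The parent of the outcome is the better choice under proportional sampling. With equal numbers of cases and controls it is worse, by a factor of about two at low prevalence.

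\begin{table}[ht]
\centering
\caption{The ratio $\sigma_E^2(Z_O)/\sigma_E^2(Z_X)$, computed from Eq.~\eqref{e:Wc}.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Prevalence $p_0$&0.001&0.01&0.04&0.07&0.10\\
\midrule
Proportional sampling ($\tau=1$)&0.96&0.93&0.86&0.78&0.69\\
Equal numbers ($h_0=1/2$)&2.03&1.95&1.69&1.41&1.13\\
\bottomrule
\end{tabular}
\end{table}

The worst case is considerably larger. In the same graph, take $p_0=0.01$, $h_0=1/2$, $\varepsilon=0.1$, $\bar e=0.2$ and $R=2$. By Theorem~\ref{t:choice} and Corollary~\ref{c:fixed}, the regret over $\Pc$ is $1.5$ for $Z_X$ and $9.72$ for $Z_O$.

The application in \citet{sui2026} has 4,266 cases, 6,000 controls and $p_0=0.08$. Under their sampling model, $\tau\approx8.2$, and $g$ is convex for risks below about $0.29$. Even this fairly common outcome therefore lies outside the range of Theorem~\ref{t:two}(a). We have not reanalyzed those data.

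\section{Discussion}

Under case--control sampling, the best adjustment set depends on the sampling fractions as well as on the graph. For a constant risk ratio and under Condition~\ref{c:low}, only minimal sets need to be considered, and each of them is best in some population. If one must be fixed in advance and oversampling is strong, the set nearest the exposure is minimax. It also gives the most accurate rare-outcome approximation.

Our exact constants require a constant risk ratio. For heterogeneous effects, we determine the worst-case ratios only up to a factor $1+O(\varepsilon)$. A bound on the risks is also needed: since $g(0)=g(1)=0$, a covariate that nearly determines the outcome can reduce the variance at any $\tau$. Finally, we compare nonparametric adjustment estimators in unmatched studies. Estimators that exploit the independences in the graph may do better, as they do in the logistic setting of \citet{zhang2018}. We leave the efficiency bound of the full graphical model open.

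\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section{Supplementary Material}

\subsection{Variance formulas}\label{s:var}

In this subsection we fix a valid $Z$ and drop it from subscripts. Put $\mu=\E(eq)$. Since $p_0\eta=\E(es)$ and $p_0-\E q=\E\{e(s-q)\}$, we have $\mu=p_0\eta/R$. In particular, $\mu$ does not depend on $Z$.

In Eq.~\eqref{e:DE}, $\E\Psi=\mu-p_0\eta/R=0$ and
\[
\E\{(1-Y)\Psi\}=-\E\{eq(1-q)\}+\E\{eq(1-s)\}=-\kappa,
\]
so $\E(Y\Psi)=\kappa$. For integrable $f$, we have $\E_{\Q}\{w(Y)^2f\}=(p_0/h_0)\E[\{Y+\tau(1-Y)\}f]$. For a Bernoulli variable $B$ with mean $u$, we have $\E[\{B+\tau(1-B)\}(B-u)^2]=g(u)$. It follows that
\begin{equation}\label{e:W}
W_E=\E\{e\rho g(q)\}+\E\{es(q-1/R)^2\}+\tau\E\{e(1-s)q^2\}-\frac{\kappa^2}{p_0}-\frac{\tau\kappa^2}{1-p_0}.
\end{equation}
Substituting $q=s/R$ in the second and third terms gives Eq.~\eqref{e:Wc}.

For the Approx functional, put $\beta=(1-s)/(1-q)$. Bayes' rule gives
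\[
\frac{1-\pi_0}{\pi_0}=\rho\beta,\qquad
\frac{m}{1-m}\frac{\pi_1}{\pi_0}=\frac{\tau q}{1-q},\qquad
\Pp(Y=0\mid Z)=(1-q)(1-e+e\beta).
\]
Hence $(1-\theta_A)p_0\eta=\E(eq\beta)$. Together with Eq.~\eqref{e:DA}, this yields
\begin{align}
\theta_A-\PN&=\frac1{p_0\eta}\E\left\{\frac{eq(s-q)}{1-q}\right\},\label{e:gap}\\
W_A&=\frac{\{\E(eq\beta)\}^2}{p_0\eta}+\E(e\rho q\beta^2)+\tau\E\left\{\rho q^2\,\frac{\beta(1-e+e\beta)}{1-q}\right\}.\label{e:WA}
\end{align}
Using $\rho=e\rho+e$, define
\begin{equation}\label{e:U}
U=\frac\mu R+\E(e\rho q)+\tau\E(\rho q^2)=\E\{e\rho(q+\tau q^2)\}+\E\{e(q/R+\tau q^2)\}.
\end{equation}

\begin{lemma}\label{l:U}
If $\tau\ge1$ and $\varepsilon\le1/3$, then on $\Pall$
\[
(1-\varepsilon)^3U\le W_E\le U,\qquad (1-\varepsilon)^2U\le W_A\le(1-\varepsilon)^{-1}U.
\]
\end{lemma}

\begin{proof}
Since $1-\varepsilon\le\beta\le1$, the bounds on $W_A$ follow by comparing Eq.~\eqref{e:WA} term by term with the first form of $U$.

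For $W_E$, note that $g(q)=q(1-q)^2+\tau q^2(1-q)$ lies between $(1-2\varepsilon)(q+\tau q^2)$ and $q+\tau q^2$. The second and third terms of Eq.~\eqref{e:W} sum to
\[
\frac{\mu-2\E(esq)}R+\tau\E(eq^2)-(\tau-1)\E(esq^2),
\]
so $W_E\le U$. By Cauchy--Schwarz,
\[
\kappa^2\le\E\{e(s-q)\}\,\E\{e(s-q)q^2\}\le p_0\E(esq^2).
\]
The last four terms of Eq.~\eqref{e:W} therefore sum to at least
\[
\frac{\mu-2\E(esq)}R+\tau\E(eq^2)-\frac{\tau\E(esq^2)}{1-p_0}\ \ge\ (1-2\varepsilon)\left\{\frac\mu R+\tau\E(eq^2)\right\},
\]
because $s\le\varepsilon$ and $p_0\le\varepsilon\le1/2$. Finally, $1-2\varepsilon\ge(1-\varepsilon)^3$ for $\varepsilon\le1/3$.
\end{proof}

\subsection{Graphical lemmas}

A vertex set is \emph{ancestral} if it contains all its ancestors. We use three consequences of the moral graph criterion.
\begin{enumerate}[label=(G\arabic*)]
\item Separation in the moral graph on an ancestral set implies d-separation, and hence conditional independence.
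\item If $Z$ is valid and $A\supseteq\{X,Y\}$ is ancestral, then $Z\cap A$ is valid. Indeed, a path in $\Hh(Z\cap A)$ that avoids $Z\cap A$ is a path in $\Hh(Z)$ that avoids $Z$.
\item If $Z$ is valid, so is every measured superset of $Z$ contained in $\an(\{X,Y\}\cup Z)$, because it has the same moral graph.
\end{enumerate}

For valid sets $Z\subseteq Z^+$, call the inclusion a \emph{prognostic step} if $Z$ d-separates $Z^+\setminus Z$ from $X$. Then $e_{Z^+}=e_Z$ and $\E(q_{Z^+}\mid Z)=q_Z$. Call it an \emph{instrumental step} if $Z$ d-separates $Z^+\setminus Z$ from $Y$. Then $(q_{Z^+},s_{Z^+})=(q_Z,s_Z)$ and $\E(e_{Z^+}\mid Z)=e_Z$. These are the two operations studied under random sampling by \citet{rotnitzky2020}.

\begin{lemma}\label{l:chain}
Any valid sets $Z\subseteq Z^+$ are linked by an increasing chain of valid sets in which each step is prognostic or instrumental.
\end{lemma}

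\begin{proof}
Let $A=\an(\{X,Y\}\cup Z)$. Split $(Z^+\cap A)\setminus Z$ into the set $D_1$ of vertices joined to $X$ by a path in $\Hh(Z)$ avoiding $Z$, and the remainder $D_2$. In $\Hh(Z)$, the set $Z$ separates $D_1$ from $Y$ and $D_2$ from $X$. By (G1) and (G3), adding $D_1$ is an instrumental step, and then adding $D_2$ is a prognostic step.

Now enlarge $A$ one vertex at a time in a topological order, so that it stays ancestral. By (G2), its intersections with $Z^+$ are valid. It remains to consider valid sets $C$ and $C\cup\{v\}$ with $v\notin C$.

Two vertices are d-connected given $C$ exactly when they are joined by a walk whose colliders lie in $C$ and whose other vertices do not \citep[Section~2.1]{zander2019}. Suppose such walks lead from both $X$ and $Y$ to $v$. Stop each at its first visit to $v$ and join them. The resulting walk connects $X$ and $Y$ given $C\cup\{v\}$ if $v$ is a collider on it, and given $C$ otherwise. Both cases contradict validity. Thus $C$ d-separates $v$ from $X$ or from $Y$. This is the weak transitivity property of \citet{pearl1988}.
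\end{proof}

\begin{lemma}\label{l:reduce}
For valid sets $Z'$ and $Z$, put $Z^\circ=Z\cap\an(\{X,Y\}\cup Z')$ and $Z^+=Z^\circ\cup Z'$. Both sets are valid. The inclusion $Z^\circ\subseteq Z^+$ is a prognostic step if $I_X(Z',Z)=0$, and an instrumental step if $I_Y(Z',Z)=0$.
\end{lemma}

\begin{proof}
Validity follows from (G2) and (G3). If $I_X=0$, then $Z^\circ$ separates $X$ from $Z'\setminus Z^\circ$ in $\Hh(Z')$, and (G1) applies. The argument for $I_Y$ is the same.
\end{proof}

\begin{lemma}\label{l:extreme}
The following statements hold, as do their versions with $X$ and $Y$ exchanged in (a) and (b).
\begin{enumerate}[label=(\alph*)]
\item The set $Z_X$ is minimal, and $I_Y(Z_X,Z)=0$ for every valid $Z$.
\item If $Z$ is minimal and a valid set $Z'$ does not contain it, then $I_X(Z',Z)=1$ or $I_Y(Z',Z)=1$. If $Z=Z_X$, the latter holds.
\item The minimal set is unique if and only if $Z_X=Z_Y$. If $Z_X\ne Z_Y$, every valid $Z'$ has $I_Y(Z',Z_X)=1$ or $I_X(Z',Z_Y)=1$.
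\item If $Z_O$ is measured and $Z$ is valid, then $I_Y(Z,Z_O)=I_X(Z_O,Z)=0$. Moreover, $I_Y(Z_O,Z)=1$ exactly when $Z$ does not contain $Z_O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Hh$ is a subgraph of every $\Hh(Z)$, every valid set meets every walk from $X$ to $Y$ in $\Hh$.

(a) On a path from $X$ to $Y$ in $\Hh$, the first measured covariate lies in $B_X$, and the last member of $B_X$ lies in $Z_X$. Hence $Z_X$ is valid. By definition, each $u\in Z_X$ lies on a walk from $X$ to $Y$ that meets $Z_X$ only at $u$ and has no measured covariate before $u$. This proves minimality. A path from $Y$ to $u$ avoiding $Z$ would extend through unmeasured covariates to $X$, which contradicts the validity of $Z$.

(b) By (G2), $Z\subseteq\an(\{X,Y\})$. Take $u\in Z\setminus Z'$. By minimality, some path from $X$ to $Y$ in $\Hh$ meets $Z$ only at $u$. It meets $Z'$ before or after $u$, which gives $I_X=1$ or $I_Y=1$, respectively. For $Z=Z_X$, use the walk from~(a), which can meet $Z'$ only after $u$.

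(c) Suppose $Z_X=Z_Y$. By (a), both indicators of this set against any minimal $Z$ vanish. By (b), it contains $Z$, and so equals $Z$. Conversely, uniqueness gives $Z_X=Z_Y$ by~(a).

Now suppose $Z_X\ne Z_Y$. Neither contains the other, so $I_X(Z_X,Z_Y)=1$ by~(b). The same path shows that $I_X(Z',Z_Y)=1$ for every valid $Z'\supseteq Z_X$. All other valid $Z'$ have $I_Y(Z',Z_X)=1$ by~(b).

(d) In each moral graph, the neighbors of $Y$ are exactly the members of $Z_O$. This gives both statements about $I_Y$. A path from $X$ to $Z_O$ avoiding $Z$ would extend to $Y$, so $I_X(Z_O,Z)=0$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{t:exact} and~\ref{t:het}}\label{s:upper}

We treat two settings together. In the first, Condition~\ref{c:low} holds, the class is $\Pc$, and
\[
F=W_E,\qquad \bar q=\varepsilon/R,\qquad \gamma=g,\qquad k_1=k(\varepsilon/R),\qquad k_2=k(\varepsilon).
\]
In the second, the class is $\Pall$, and
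\[
F=U,\qquad \bar q=\varepsilon,\qquad \gamma(u)=u+\tau u^2,\qquad k_1=1+\tau\varepsilon,\qquad k_2=1+R\tau\varepsilon.
\]
In both settings $q_Z\le\bar q$. Write $F=F_1+F_2$, where $F_1(Z)=\E\{e_Z\rho_Z\gamma(q_Z)\}$. At a given law, write $Z\preceq Z'$ if
\[
\E\{e_Z\varphi(q_Z)\}\le\E\{e_{Z'}\varphi(q_{Z'})\}
\]
for every continuous convex function $\varphi$ on $[0,\bar q]$.

\begin{lemma}\label{l:props}
In both settings, the following hold for valid sets.
\begin{enumerate}[label=(\alph*)]
\item The function $\gamma$ is strictly convex, $u\le\gamma(u)\le k_1u$ on $[0,\bar q]$, and $1<k_1\le k_2$.
\item If $Z\preceq Z'$, then $F_2(Z)\le F_2(Z')$.
\item $\mu\le\E\{e_Z\gamma(q_Z)\}\le RF_2(Z)\le k_2\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the second setting, all three claims follow directly from Eq.~\eqref{e:U}.

In the first setting, put $\theta=1-1/R$ and $c=\varepsilon\{1+\tau\varepsilon/(1-\varepsilon)\}$. For $u\in[0,\varepsilon]$, Condition~\ref{c:low} gives
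\begin{equation}\label{e:curv}
k'(u)=\tau-2-2(\tau-1)u\ \ge\ \tfrac12g''(u)=\tau-2-3(\tau-1)u\ \ge\ 2\theta c .
\end{equation}
The last inequality is strict for $u<\varepsilon$. Since $k(0)=1$, this proves~(a).

Put $b_Z=\E(e_Zs_Z^2)$ and $\lambda=\theta^2\{1/p_0+\tau/(1-p_0)\}$. Then $R\kappa_Z=\theta b_Z$, so Eq.~\eqref{e:Wc} gives
\[
R^2F_2(Z)=\E\{e_Zg(s_Z)\}-\lambda b_Z^2 .
\]
Because $b_Z\le\varepsilon p_0$ and $p_0\le\varepsilon$, we have $\lambda b_Z\le\theta^2c$.

If $Z\preceq Z'$, then $b_Z\le b_{Z'}$, and therefore $\lambda(b_{Z'}^2-b_Z^2)\le2\theta^2c(b_{Z'}-b_Z)$. By Eq.~\eqref{e:curv}, $g(u)-2\theta^2cu^2$ is convex on $[0,\varepsilon]$. Hence
\[
\E\{e_{Z'}g(s_{Z'})\}-\E\{e_Zg(s_Z)\}\ge2\theta^2c(b_{Z'}-b_Z),
\]
which proves~(b).

Since $s_Z-q_Z=\theta s_Z$, Eq.~\eqref{e:curv} also gives $k(s_Z)-k(q_Z)\ge\theta^2cs_Z$. Thus
\[
R^2F_2(Z)\ge\E[e_Zs_Z\{k(s_Z)-\theta^2cs_Z\}]\ge\E\{e_Zs_Zk(q_Z)\}=R\,\E\{e_Zg(q_Z)\}\ge R\mu .
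\]
Finally, $R^2F_2(Z)\le k(\varepsilon)\E(e_Zs_Z)=Rk_2\mu$. This proves~(c).
\end{proof}

In a prognostic step $Z\subseteq Z^+$, conditional Jensen's inequality gives $Z\preceq Z^+$ and $F_1(Z)\le F_1(Z^+)$. In an instrumental step, every expectation $\E\{e_Z\varphi(q_Z)\}$ is unchanged, and so is $F_2$. Again $F_1$ cannot decrease, because $e\mapsto e^2/(1-e)$ is convex. Lemmas~\ref{l:chain} and~\ref{l:props} therefore show that
\begin{equation}\label{e:mono}
F(Z)\le F(Z^+)\quad\text{whenever $Z\subseteq Z^+$ are valid.}
\end{equation}

Given $Z'$ and $Z$, take $Z^\circ$ and $Z^+$ from Lemma~\ref{l:reduce}. By Eq.~\eqref{e:mono}, $F(Z')/F(Z)\le F(Z^+)/F(Z^\circ)$. We bound the last ratio in each of the four cases.

\emph{Case $(I_X,I_Y)=(0,0)$.} The step is both prognostic and instrumental, so $e$, $q$ and $s$ are unchanged. The ratio is one.

\emph{Case $(1,0)$.} The step is instrumental, so $F_2(Z^+)=F_2(Z^\circ)$. Lemma~\ref{l:props}(c) gives $F_1(Z^+)\le R\bar\rho F_2(Z^+)$. The ratio is at most $1+R\bar\rho$.

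\emph{Case $(0,1)$.} The step is prognostic, so
\[
F_1(Z^+)\le k_1\E(e_{Z^\circ}\rho_{Z^\circ}q_{Z^+})=k_1\E(e_{Z^\circ}\rho_{Z^\circ}q_{Z^\circ})\le k_1F_1(Z^\circ).
\]
Also $F_2(Z^+)\le k_2\mu/R\le k_2F_2(Z^\circ)$. The ratio is at most $k_2$.

\emph{Case $(1,1)$.} Lemma~\ref{l:props} gives $RF(Z^+)\le(R\bar\rho k_1+k_2)\mu$ and $RF(Z^\circ)\ge\mu$. The ratio is at most $k_2+R\bar\rho k_1$.

In the first setting, these are the four values in Theorem~\ref{t:exact}. In the second, they show that $U(Z')/U(Z)\le\Lambda$.

\subsection{Sharpness and proof of Corollary~\ref{c:fixed}}\label{s:sharp}

We need a variable that is revealed by $Z'$ and hidden from $Z$. The following construction is a one-time pad. It is related to the parity constructions used to prove completeness of d-separation \citep{geiger1990}.

\begin{lemma}\label{l:pad}
Let $Z'$ and $Z$ be valid with $I_X(Z',Z)=1$, and let $M\ge2$. There is a finite-valued covariate law, Markov with respect to $\G$, and a variable $\xi$ uniform on $\{0,\ldots,M-1\}$ with the following properties. The variable $\xi$ is a function of the parents of $X$, is also a function of $Z'$, and is independent of $Z$. The same holds with $Y$ in place of $X$.
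\end{lemma}

\begin{proof}
Take a path $X,u_1,\ldots,u_\ell$ in $\Hh(Z')$ that avoids $Z$ and meets $Z'$ only at $u_\ell$. It does not contain $Y$, since $Z'$ is valid. As $X$ has no children, $u_1$ is a parent of $X$. For each $i<\ell$, choose a vertex $c_i$ of $\Hh(Z')$ such that each of $u_i$ and $u_{i+1}$ is either $c_i$ or a parent of $c_i$. Such a vertex exists by the definition of the moral graph.

Every $c_i$ is an ancestor of $X$ or of a member of $Z'$. Otherwise, there would be a directed path from $c_i$ to $Y$ avoiding $Z'$. Appending it to $X,u_1,\ldots,u_i$ would give a walk from $X$ to $Y$ in $\Hh(Z')$ that avoids $Z'$.

Let $\zeta_1,\ldots,\zeta_\ell$ be independent and uniform modulo $M$, and put $t_i=\zeta_{i+1}-\zeta_i$. Let the value of a covariate $v$ be the list of all $t_i$ with $c_i\in\an(v)$, together with $\zeta_j$ if $v=u_j$. If $v=c_i$, it computes $t_i$ from its own noise and its parents. If $v$ is a proper descendant of $c_i$, it copies $t_i$ from a parent. Each covariate is thus a function of its parents and independent noise, so the law is Markov.

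Define, modulo $M$,
\[
\xi=\zeta_1+\sum_{i:\,c_i\in\an(X)}t_i=\zeta_\ell-\sum_{i:\,c_i\notin\an(X)}t_i .
\]
The first expression is a function of the parents of $X$; if $c_i=X$, both $u_i$ and $u_{i+1}$ are such parents. The second is a function of $Z'$. Since $\zeta_1$ is uniform and independent of $(t_1,\ldots,t_{\ell-1})$, so is $\xi$. Finally, $Z$ contains no $u_j$ and is therefore a function of $(t_1,\ldots,t_{\ell-1})$.
\end{proof}

Let $\delta=1/M\to0$. For each of $I_X,I_Y$ that equals one, take an independent copy of this construction, giving $\xi_X$ or $\xi_Y$. Let each covariate record its values in all the copies; it is constant if there are none. Define
\[
e^*=\begin{cases}\bar e&I_X=1,\ \xi_X=0,\\ \delta^2&I_X=1,\ \xi_X\ne0,\\ \delta&I_X=0,\end{cases}
\qquad\qquad
q^*=\begin{cases}\bar q&I_Y=1,\ \xi_Y=0,\\ \delta^2&I_Y=1,\ \xi_Y\ne0,\\ \delta&I_Y=0.\end{cases}
\]
Set $s^*=Rq^*$, except in the second setting when $I_Y=1$. In that case, set $s^*=\varepsilon$ on $\{\xi_Y=0\}$ and $s^*=R\delta^2+(R-1)\varepsilon\delta/(1-\delta)$ elsewhere. In every case, $\E s^*=R\,\E q^*$.

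Draw $X$ with probability $e^*$. Obtain $Y_0$ and $Y_1$ by comparing one independent uniform variable with $q^*$ and $s^*$. For small $\delta$, this law belongs to the relevant class. It satisfies
\[
(e_{Z'},q_{Z'})=(e^*,q^*),\qquad (e_Z,q_Z)=(\E e^*,\E q^*).
\]
Here $e^*$ and $q^*$ are independent, and both means are of order $\delta$.

For either adjustment set, Eqs.~\eqref{e:Wc} and~\eqref{e:U} give, in the respective settings,
\begin{align*}
\frac{RW_E}{\mu}&=\E\left[\frac{eq}{\mu}\{k(Rq)+R\rho\,k(q)\}\right]-\frac{R\kappa^2}{\mu}\left(\frac1{p_0}+\frac\tau{1-p_0}\right),\\
\frac{RU}{\mu}&=\E\left[\frac{eq}{\mu}\{1+R\tau q+R\rho(1+\tau q)\}\right].
\end{align*}
The subtracted term is $O(\delta)$, because $\kappa\le\mu=O(\delta^2)$ and $p_0$ is of order $\delta$. Under the probability weights $eq/\mu$, the pair $(\rho,q)$ converges in probability to $(\bar\rho I_X,\bar qI_Y)$ for $Z'$, and to $(0,0)$ for $Z$. The expressions in braces are bounded and continuous. Hence
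\[
\frac{W_E(Z')}{W_E(Z)}\to k(\varepsilon I_Y)+R\bar\rho I_X\,k(\varepsilon I_Y/R),
\qquad
\frac{U(Z')}{U(Z)}\to\Lambda,
\]
in the first and second settings, respectively. This completes the proof of Theorem~\ref{t:exact}. It also shows that $\sup_{\Pall}U(Z')/U(Z)=\Lambda$, so Theorem~\ref{t:het} follows from Lemma~\ref{l:U}.\qed

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
Only the lower bounds need proof. Since the empty set is not valid, some covariate $a$ is an ancestor of both $X$ and $Y$. Fix $\alpha\in(0,1)$ with $p_0<(1-\alpha)\varepsilon/R$. Let $a$ and all covariates descending from it carry an additional independent variable $\omega\sim\operatorname{Bernoulli}(\alpha)$. Both $X$ and $Y$ have a parent that carries $\omega$. Every valid set also determines $\omega$, since it meets one of the directed paths from $a$ to $X$ and to $Y$.

On $\{\omega=1\}$, use the preceding construction. On $\{\omega=0\}$, use exposure probability $\delta^3$ and constant risks $q^\dagger$ and $Rq^\dagger$. For small $\delta$, some $q^\dagger\in(0,\varepsilon/R)$ makes the prevalence exactly $p_0$, and the law remains in the relevant class. The event $\{\omega=0\}$ has weight $O(\delta)$ under $eq/\mu$, and the subtracted term is now $O(\delta^2)$. The limits are therefore unchanged.
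\end{proof}

\subsection{Proofs of Theorems~\ref{t:gap} and~\ref{t:two}}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
On $\Pc$, Eq.~\eqref{e:gap} becomes
\[
\theta_A(Z)-\PN=\frac{\PN}{\mu}\,G(Z),\qquad G(Z)=\E\left(\frac{e_Zq_Z^2}{1-q_Z}\right).
\]
By Jensen's inequality, $G$ cannot decrease in a prognostic step. It is unchanged in an instrumental step. If $I_Y(Z',Z)=0$, Lemmas~\ref{l:chain} and~\ref{l:reduce} give
\[
G(Z')\le G(Z^+)=G(Z^\circ)\le G(Z).
\]
Parts (a) and (d) of Lemma~\ref{l:extreme} then give the statements about $Z_X$ and $Z_O$.

For~(b), use the laws in $\Pc$ constructed in Section~\ref{s:sharp}, whose definition does not require Condition~\ref{c:low}. For $Z$, the error is $\PN\cdot\E q^*/(1-\E q^*)$, and $\E q^*\le p_0\to0$. For $Z'$, it converges to $\PN\cdot\bar q/(1-\bar q)$ with $\bar q=\varepsilon/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
(a) Let $Z$ be valid. The set $Z\cup Z_O$ is valid by (G3). In $\Hh(Z)$, the neighbors of $Y$ are the members of $Z_O$. Hence $Z_O\subseteq Z\cup Z_O$ is an instrumental step, and $Z\subseteq Z\cup Z_O$ is a prognostic step.

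An instrumental step cannot decrease the first term of Eq.~\eqref{e:Wc} and leaves the others unchanged. Thus $W_E(Z_O)\le W_E(Z\cup Z_O)$ for every $\tau$, which settles the case $Z\supseteq Z_O$.

If $1/2\le\tau\le2$, then $g$ is concave on $[0,1]$ by Eq.~\eqref{e:g2}. A prognostic step then cannot increase either of the first two terms of Eq.~\eqref{e:Wc}. Nor can it decrease $\kappa_Z=(R-1)\E(e_Zq_Z^2)\ge0$. Hence $W_E(Z\cup Z_O)\le W_E(Z)$.

(b) Choose $v\in Z_O$ and a valid set $Z_1$ with $v\notin Z_1$. Let $v$ be a fair binary variable, and let all other covariates be constant. Let the exposed risk $s^*$ take two distinct values in $(0,1)$ according to $v$. Take the unexposed risk to be $s^*/R$ and the exposure probability to be a constant $\delta$. As $\delta\to0$, Eq.~\eqref{e:Wc} gives, for every valid $Z$,
\[
\frac{R^2W_E(Z)}{\delta}\longrightarrow
\begin{cases}\E g(s^*)&v\in Z,\\ g(\E s^*)&v\notin Z.\end{cases}
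\]
Since $\tau\notin[1/2,2]$, the function $g$ is strictly convex near $0$ or near $1$. Placing both values of $s^*$ there makes $Z_1$ strictly better than every valid set containing $v$, for small $\delta$. Also $g''(1/2)=-(\tau+1)<0$. Placing both values near $1/2$ makes $Z_O$ strictly better than every valid set omitting $v$.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:choice} and Corollary~\ref{c:choice}}

The first statement in Theorem~\ref{t:choice}(a) is Eq.~\eqref{e:mono}. For the second, let $Z$ be minimal, and let $Z_1,\ldots,Z_J$ be the valid sets that do not contain it. By Lemmas~\ref{l:extreme}(b) and~\ref{l:pad}, each $Z_i$ has a construction with a fair binary variable $\xi_i$. This variable is determined by $Z_i$, is independent of $Z$, and is available to the parents of $X$ or of $Y$. Assign $i$ accordingly to one of two disjoint index sets, $J_X$ or $J_Y$.

Combine independent copies of these constructions, and put
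\[
e^*=\bar e\,\frac{1+\sum_{i\in J_X}\xi_i}{1+J},\qquad
s^*=Rq^*=\varepsilon\,\frac{1+\sum_{i\in J_Y}\xi_i}{1+J}.
\]
Then $e_Z$ and $q_Z$ are constant. For each $i$, the variables $\E(\xi_l\mid Z_i)$, $l=1,\ldots,J$, are independent, and $\E(\xi_i\mid Z_i)=\xi_i$. Hence $e_{Z_i}$ and $q_{Z_i}$ are independent, have means $e_Z$ and $q_Z$, and are not both constant. Jensen's inequality gives $Z\preceq Z_i$, and strict convexity gives $F_1(Z)<F_1(Z_i)$. Lemma~\ref{l:props}(b) now yields $W_E(Z)<W_E(Z_i)$ for all $i$.

There are finitely many valid sets, so the regret of $Z'$ is the maximum over $Z$ of the supremum in Theorem~\ref{t:exact}. That supremum is nondecreasing in each indicator, and exceeds one if either indicator equals one.

If $Z_X=Z_Y$, Lemma~\ref{l:extreme}(a) shows that this set has regret one. Suppose instead that $Z_X\ne Z_Y$. Then $Z_X$ has $I_Y=0$ against every valid set and $I_X=1$ against $Z_Y$, so its regret is $1+R\bar\rho$. In the same way, $Z_Y$ has regret $k(\varepsilon)$. By Lemma~\ref{l:extreme}(c), every valid set has regret at least the smaller of these two numbers, which exceeds one. This proves (b) and~(c). Part~(d) follows from Lemma~\ref{l:extreme}(d).

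The same argument with Theorem~\ref{t:het} proves Corollary~\ref{c:choice}, since $\Lambda$ equals $1$, $1+R\bar\rho$ and $1+R\tau\varepsilon$ at $(I_X,I_Y)=(0,0)$, $(1,0)$ and $(0,1)$, respectively.\qed

\end{document}
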